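# Eliminating Solution Bias with Private Iterates: A Stretched-Exponential Limit for Smooth Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-C4 shrinks its clipping thresholds and noise near the optimum, aiming at linear convergence to the exact minimizer under differential privacy (DP). We determine how fast solution bias can vanish for first-order methods whose entire sequence of iterates is private. We consider $N$ smooth, strongly convex losses with a fixed condition number $\kappa>1$, in dimension $d\ge2$. Even when all losses share a minimizer, $T$ iterates leave a worst-case error of at least
$$\exp\!\big(-\tilde O(B^{d/(d+2)}\,T^{2/(d+2)})\big),\qquad B=\epsilon^2N^2/d .$$
This holds for $\epsilon\le1$, $1\le B\le T$ and $\delta\lesssim 1/(N\sqrt d\,T^{3/d})$. On such datasets, an $(\epsilon,\delta)$-DP method attains the same exponent up to logarithmic factors, provided $N\gtrsim\log(T/\delta)/\epsilon$.

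We also study Rényi privacy with the minimizer itself exempt from protection. There the same law holds without a shared minimizer, and the exponent is tight up to constants for each fixed $d\ge3$. In that model, exact convergence is possible on one finite budget, but a worst-case linear rate is possible only when $d=1$.

## 1 Introduction

**Background:** Clipping and noise keep DP-SGD (Abadi et al., 2016) away from the minimizer. The DP-C4 paper (Anonymous) calls this error *solution bias*. It proposes thresholds that vanish at the optimum, states a linear contraction down to any prescribed tolerance, and accounts for privacy by composing over all iterates. Its contraction factor deteriorates as the noise multipliers grow with the horizon. The strongest improvement would be a linear rate on a fixed budget.

On general datasets, ordinary DP forces an error polynomial in $1/N$ (Bassily et al., 2014). Two settings avoid this obstruction.

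The first is *interpolation*, where all losses share a minimizer. Asi et al. (2022), the closest earlier work, assume only quadratic growth of the population loss. For $(\epsilon,\delta)$-DP they obtain a privacy term $\exp(-\tilde\Theta(\epsilon N/\sqrt d))$. Their lower bound of $\Omega((d/\epsilon)\log(1/\alpha))$ samples for error $\alpha$ concerns pure DP. When $\delta>0$, no such bound holds for unrestricted algorithms, because a shared minimizer is stable and can be released exactly (Dwork & Lei, 2009).

The second setting exempts the minimizer from protection, following the output-constrained DP of He et al. (2017).

In both settings, any further obstacle must come from the search for the solution. Menart & Nikolov (2025) prove polynomial query lower bounds for private oracles and nonsmooth losses. Xu et al. (2021) study public queries that must hide the minimizer, rather than the records. These works leave open the following question.

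*When solution bias can be eliminated, how fast can a method with private iterates eliminate it?*

**Our Contributions:** For smooth strongly convex losses with a fixed condition number, the number of attainable digits is governed by
$$K_B(T):=B^{d/(d+2)}\,T^{2/(d+2)}. \tag{1}$$

- **Lower Bound:** For $d\ge2$, no method with private iterates guarantees more than $\tilde O(K_B(T))$ digits, even under interpolation (Theorem 1). The method may use arbitrary thresholds, noise and secret memory. The bound covers Rényi privacy, and $(\epsilon,\delta)$-DP with polynomially small $\delta$.
- **Matching Method:** Under ordinary $(\epsilon,\delta)$-DP with $N\gtrsim\log(T/\delta)/\epsilon$, we attain $\tilde\Omega(K_B(T))$ digits on interpolating datasets (Theorem 2).
- **Exact Convergence:** With the minimizer exempt, we attain $\Omega(K_B(T))$ digits without interpolation. One finite budget also supports an infinite run that converges to the exact minimizer (Theorem 3).

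Up to logarithms, the first $B$ digits therefore come at a linear rate. Each further doubling of their number multiplies the number of iterates by $2^{1+d/2}$. To our knowledge, neither side of this trade-off was known.

## 2 Preliminaries

### 2.1 Problem Setup and Assumptions

**Problem Setup:** Let $\mathcal F$ be the class of $\mu$-strongly convex, $L$-smooth functions on $\mathbb R^d$, with $\kappa=L/\mu>1$. A dataset is $D=(f_1,\dots,f_N)\in\mathcal F^N$, and $x^\star$ minimizes $f=\frac1N\sum_if_i$. Neighboring datasets differ in one record. We call $D$ *interpolating* if $\nabla f_i(x^\star)=0$ for every $i$.

Accuracy is required when $\|x^\star\|\le R$. The constants $c,C>0$ depend only on $\kappa$ and may change from line to line.

**Definition 1 (Method and Transcript).** A *$T$-point method* draws a random seed and chooses $x^1,\dots,x^T$. Each $x^t$ is a measurable function of the seed and of all values $f_i(x^s),\nabla f_i(x^s)$ with $i\le N$ and $s<t$. Its output is $x^T$, and its *transcript* is $(x^1,\dots,x^T)$.

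Privacy always refers to the transcript. Loss values, gradients and internal state stay secret.

**Definition 2 (Privacy).** Let $P_D$ be the law of the transcript. A method is *$(\epsilon,\delta)$-DP* if
$$P_D(A)\le e^\epsilon P_{D'}(A)+\delta \tag{2}$$
for all neighbors $D,D'$ and events $A$. It is *$\rho$-private given the solution* if the Rényi divergences satisfy
$$\mathrm D_\alpha(P_D\|P_{D'})\le\alpha\rho j^2\qquad\text{for all }\alpha>1$$
whenever $D,D'$ have the same minimizer and differ in $j$ records.

The second notion is an output-constrained version of concentrated DP (Bun & Steinke, 2016).

### 2.2 DP-C4 and Vanishing Noise

DP-C4 evaluates gradients only at current and earlier iterates, so it fits Definition 1. As printed, however, its Algorithm 3 is not $(\epsilon,\delta)$-DP for any $\delta<1$, because its noise scale is an unprotected statistic of the data.

To see this, start at $0$ with all losses equal to $\frac\mu2\|x\|^2$. Both thresholds vanish, and the output is $0$. Now translate one loss. By induction, the anchor threshold is almost surely positive at every step, so the output has a density. The event that the output is $0$ thus has probabilities $1$ and $0$ on two neighbors.

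Our lower bound applies to every repair that makes the iterates private.

## 3 Lower Bound

### 3.1 High-Level Idea

We build losses whose gradients, at distance about $r$ from the shared minimizer $z$, point to a false center $z+\theta re$. Each record has its own offset $e$ at each scale. Until the method enters a finer scale, moving $z$ has the same effect as changing these offsets. Information about $z$ in the transcript is therefore information about individual records, and privacy limits its sum over all scales.

The difficulty is that the method chooses when to enter each scale. It can also surround $z$ with walls of query points. We move $z$ along a random segment, and stop the transcript once too many points have come close to that segment. With $M$ points per scale, the stopped transcript distinguishes endpoints about $rM^{1/d}$ apart. This costs about $M^{-2/d}$ out of a total budget $B$. Passing through $m$ scales then requires
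$$m\,(T/m)^{-2/d}\lesssim B,$$
which gives (1).

### 3.2 Hard Instances

Put $r_k=R4^{-k}$ and $\bar L=(L+\mu)/2$. Fix a smooth radial function $\phi$ that equals $1$ on $\{\|u\|\le1/4\}$ and $0$ on $\{\|u\|\ge1/2\}$, using the same radial profile in every dimension.

Given a depth $J$, a point $z$ and offsets $e_0,\dots,e_{J-1}$ in the unit ball, set $c_k=z+\theta r_ke_k$ for $k<J$ and $c_J=z$. Define
$$F_{z,e}(x)=\frac{\bar L}2\|x-c_0\|^2-\bar L\sum_{k=1}^J\phi\Big(\frac{x-c_{k-1}}{r_k}\Big)\langle c_k-c_{k-1},\,x-c_{k-1}\rangle. \tag{3}$$

**Lemma 1 (Regularity).** There is $\theta\in(0,1/100]$, depending only on $\kappa$, such that $F_{z,e}\in\mathcal F$ and its minimizer is $z$. The $k$-th summand in (3) vanishes whenever $\|x-z\|\ge0.54\,r_k$.

The hard dataset is $f_i=F_{z,e^i}$. All coordinates of all offsets $e^i_k$ are independent, with density $\sqrt d\cos^2(\pi\sqrt d\,u/2)$ on $|u|\le d^{-1/2}$.

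Let $\zeta(e_k^i)$ be minus the gradient of the log-density of $e^i_k$. Its coordinates have the form $\pi\sqrt d\tan(\pi\sqrt d\,u/2)$. They are independent, with mean $0$ and variance $\pi^2d$. Put $S_k=\sum_i\zeta(e^i_k)$.

Round every transcript point to a fixed lattice, moving it by at most $r_J/10$. Call the rounded transcript $Y$. Write $P_z$ and $\mathbb E_z$ for probability and expectation over the offsets and the seed.

A *word* is a sequence $y=(y_1,\dots,y_t)$ of at most $T$ lattice points. Let $1_y$ indicate that $Y$ begins with $y$, and put $P_z(y)=\mathbb E_z1_y$. Define
$$\varrho(z,y)=\min_{s<t}\|y_s-z\|,\qquad \operatorname{lev}(z,y)=\min\{k\ge0:\varrho(z,y)>r_{k+1}\},$$
with $\min\emptyset=\infty$. The last point is excluded because its answer has not yet been used.

**Lemma 2 (Moving the Minimizer).** If $\operatorname{lev}(z,y)<J$, then $P_z(y)$ is continuously differentiable near $z$, and
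$$\nabla_zP_z(y)=\sum_{k\le\operatorname{lev}(z,y)}\frac{\mathbb E_z[S_k1_y]}{\theta r_k}.$$

### 3.3 Privacy Analysis

We need privacy only for ordered pairs of *neighboring interpolating datasets with the same minimizer*. For these pairs, assume one of the following.

- **(P1)** $\mathrm D_2(P_D\|P_{D'})\le2\rho$. In this case put $\eta=e^{2\rho}-1$ and $\delta=0$.
- **(P2)** Inequality (2) holds. In this case put $\rho=\epsilon^2$ and $\eta=(e^\epsilon-1)^2$.

Privacy given the solution implies (P1), and ordinary DP implies (P2).

**Lemma 3 (One Budget for All Scales).** For each $z$, we can write $\mathbb E_z[S_k\mid Y]=U_k+V_k$, where $U_k,V_k$ are functions of $(z,Y)$ satisfying
$$\sum_{k<J}\mathbb E_z\|U_k\|^2\le\pi^2d\,\eta N^2,\qquad \mathbb E_z|\langle v,V_k\rangle|\le2\pi\delta N\sqrt d\quad\text{for all unit }v.$$

This is a score argument in the tradition of fingerprinting (Bun et al., 2014; Cai et al., 2021). The cosine-squared prior is familiar from van Trees inequalities (Gill & Levit, 1995). What matters here is that the first bound does not grow with $J$.

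### 3.4 Convergence Limit

**Theorem 1 (Lower Bound).** Let $d\ge2$, $\rho\le1$, $B=\rho N^2/d$ and $1\le B\le T$. Suppose a $T$-point method satisfies (P1), or satisfies (P2) with
$$\delta\le \frac{c}{N\sqrt d\,T^{3/d}}.$$
Then there is an interpolating dataset with $\|x^\star\|\le R$ on which, with probability at least $1/20$,
$$\min_{t\le T}\|x^t-x^\star\|\ge\frac Rd\exp\big(-C\,\ell\,K_B(T)\big),\qquad
\ell=\begin{cases}\log(2T/B),&d=2,\\ \min\{d,\log(2T/B)\},&d\ge3.\end{cases}$$
For $\rho>1$, the statement holds with $B=\eta N^2/d$.

The proofs for this section are in Appendix A.

Since $\ell K_B(T)=o(T)$, no finite Rényi budget permits a worst-case linear rate. Moreover, $K_B(T)\le4B$ whenever $T\le2^dB$. In high dimension, polynomially many iterates therefore give only $\tilde O(\rho N^2/d)$ digits.

The condition $d\ge2$ is necessary. On the line, bisection using the sign of $f'$ converges linearly, and its transcript is a function of $x^\star$ alone. Aggarwal et al. (2004) use the same observation to compute medians securely.

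## 4 A Matching Method under Ordinary DP

Additional query points let each record locate the shared minimizer more accurately. The records' estimates then lie close together, so their average has small sensitivity.

We combine this observation with shrinking confidence balls (Biswas et al., 2020), weights in the style of FriendlyCore (Tsfadia et al., 2022), and the sparse vector technique (Dwork & Roth, 2014).

Given a center $w$ and radius $r$, the records form estimates by one of two rules.

- **Net rule**, with $h\le1/4$. Query an $(hr/\sqrt\kappa)$-net of the ball of radius $r$ about $w$, of size at most $(3\sqrt\kappa/h)^d$. Let $u_i$ minimize $f_i$ over the net.
- **Gradient rule**, with $h=1-1/\kappa$. Query $w$ and let $u_i=w-\nabla f_i(w)/L$.

All nets in this paper are translated and scaled copies of fixed, ordered nets.

**Algorithm 1.** Set $w=0$, $r=R$ and $\sigma=(1-h)/\big(2\sqrt d+2\sqrt{2\log(200T)}\big)$. Draw the threshold $H=3N/4+\mathrm{Lap}(12/\epsilon)$. Repeat $m$ times:

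1. Form the estimates $u_1,\dots,u_N$.
2. Put $\nu_i=\max\{0,\frac2N\#\{j:\|u_j-u_i\|\le2hr\}-1\}$ and $\Omega=\sum_i\nu_i$.
3. If $\Omega+\mathrm{Lap}(24/\epsilon)<H$ or $\Omega=0$, stop.
4. Set $w\leftarrow\Omega^{-1}\sum_i\nu_iu_i+\mathcal N(0,\sigma^2r^2I)$, and then $r\leftarrow(1+h)r/2$.

Fill the rest of the transcript with the final $w$.

**Theorem 2 (Interpolating Datasets).** Let $\epsilon\le1$, $0<\delta\le1/2$ and $N\ge C\epsilon^{-1}\log(T/\delta)$. Suppose
$$\tilde B:=\frac{\epsilon^2N^2}{(d+\log T)\log(2/\delta)}\le T.$$
With suitable parameters, Algorithm 1 is a $T$-point method that is $(\epsilon,\delta)$-DP on all of $\mathcal F^N$. On every interpolating dataset with $\|x^\star\|\le R$, with probability at least $0.98$,
$$\|x^T-x^\star\|\le2R\exp\big(-cK_{\tilde B}(T)\big).$$

The proof is in Appendix B. Wherever both theorems apply, their exponents agree up to logarithmic factors.

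The slowdown comes from publishing the iterates. If they were hidden, one could run gradient descent on each record separately and aggregate the results once, with noise proportional to their guaranteed accuracy. That would give a linear rate.

## 5 Extension: Exact Convergence without Interpolation

We now exempt the minimizer and allow every dataset. The following algorithm also adapts its radius, so that it recovers from unusually large noise.

Let $\chi$ equal $1$ on $[0,4]$ and $0$ on $[5,\infty)$. Let $\psi$ equal $-\log2$ on $[0,3]$ and $\log2$ on $[4,\infty)$. Interpolate both linearly.

**Algorithm 2.** Start with $w=0$ and $r=R$. In phase $k=0,1,\dots$, use a resolution $h_k\le1/10$.

1. Query an $(h_kr/\sqrt\kappa)$-net of the ball $\mathcal B$ of radius $6r$ about $w$, of size at most $(18\sqrt\kappa/h_k)^d$.
2. Let $\hat g_i$ be the maximum of the tangent planes of $g_i=f_i-\frac\mu2\|\cdot\|^2$ at the net points. This is the cutting-plane model of Kelley (1960).
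3. Let $\hat x$ minimize $\hat f=\frac1N\sum_i\hat g_i+\frac\mu2\|\cdot\|^2$ over $\mathcal B$. Put $u=(\hat x-w)/r$.
4. Draw $(\xi,\xi_0)\sim\mathcal N(0,I_{d+1}/(100d))$ and update
$$w\leftarrow w+r\big(\chi(\|u\|)u+\xi\big),\qquad r\leftarrow r\,e^{\psi(\|u\|)+\xi_0}.$$

For horizons too short to afford a net, we use
$$x\leftarrow x-\frac{e^{\xi_0}}{6L}\big(\nabla f(x)+\|\nabla f(x)\|\,\xi\big),\qquad(\xi,\xi_0)\sim\mathcal N(0,I_{d+1}/d). \tag{4}$$
Noise proportional to the gradient norm appears in DP-C4 and in the relative Gaussian mechanism of Hendrikx et al. (2024). In (4), the factor $e^{\xi_0}$ also protects the noise scale.

**Theorem 3 (Privacy Given the Solution).** Let $d\ge2$ and $B=\rho N^2/d>0$. There are methods that are $\rho$-private given the solution and have the following guarantees on every dataset with $\|x^\star\|\le R$.

(a) For each $T\ge B$, a $T$-point method satisfies
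$$\mathbb E\|x^T-x^\star\|\le CR\exp(-cK_B(T)).$$

(b) A single method, with budget $\rho$ for its infinite transcript, satisfies $x^T\to x^\star$ almost surely. For some $c'>0$ depending on $d,\kappa,B$, and all $T\ge2$,
$$\mathbb E\|x^T-x^\star\|\le CR\exp\big(-c'\,T^{2/(d+2)}/\log^2T\big).$$

The proof is in Appendix C. Fix $d\ge3$ and $\kappa$, and let $\rho\le1$ and $1\le B\le T$. Theorems 1 and 3 then show that the minimax expected error in this model is $R\exp(-\Theta(K_B(T)))$, up to constant prefactors.

## 6 Conclusion

For smooth strongly convex losses in dimension $d\ge2$, private iterates limit the decay of solution bias to a stretched exponential with exponent $2/(d+2)$. This exponent is attained on interpolating data under ordinary DP, and on all data when the minimizer is exempt.

Three limitations remain. The $(\epsilon,\delta)$ lower bound requires $\delta$ to shrink polynomially with $T^{1/d}$. We have not optimized the dependence on $\kappa$. Finally, the third derivatives of our hard losses grow with their depth, so the lower bound does not cover classes with uniformly Lipschitz Hessians.

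## A Proofs of the Lower Bound

### A.1 Proof of Lemma 1

We have $\|c_{k-1}-z\|\le4\theta r_k\le0.04\,r_k$. Hence the $k$-th summand vanishes for $\|x-z\|\ge0.54\,r_k$, and its cutoff equals $1$ for $\|x-z\|\le0.21\,r_k$.

Since $0.54\,r_{k+1}<0.21\,r_k$, at most one summand has a nonzero Hessian at any point. Since $\|c_k-c_{k-1}\|\le5\theta r_k$, that Hessian has norm at most $C_0\theta$ for an absolute constant $C_0$. Choosing $\theta$ with $\bar LC_0\theta\le(L-\mu)/2$ gives $F_{z,e}\in\mathcal F$. The same holds for every truncation of the sum.

Finally,
$$\nabla F_{z,e}(z)=\bar L\Big(z-c_0-\sum_{k=1}^J(c_k-c_{k-1})\Big)=0.\qquad\square$$

### A.2 Proof of Lemma 2

Let $j=\operatorname{lev}(z,y)<J$, and consider any minimizer $\tilde z$ within $r_J/10$ of $z$. Every point that rounds to one of $y_1,\dots,y_{t-1}$ is at distance at least $0.8\,r_{j+1}$ from $\tilde z$. By Lemma 1, the summands of index greater than $j$ vanish near such points.

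Fix the seed. By induction on time, deleting these summands does not change whether the rounded transcript begins with $y$. Conditional on the centers, this event therefore has probability $Q_y\big((c^i_k)_{i\le N,\,k\le j}\big)$, where $Q_y$ is bounded, measurable and does not depend on $\tilde z$.

Thus $P_{\tilde z}(y)$ is the integral of $Q_y$ against the joint density of these centers. That density is continuously differentiable and compactly supported, and $\tilde z$ acts on it by translation. Its logarithmic gradient in $\tilde z$ is $\sum_{k\le j}S_k/(\theta r_k)$. Differentiating under the integral proves the claim. $\square$

### A.3 Proof of Lemma 3

Fix $z$ and $i$. Let $P^e$ be the law of $Y$ given $e^i=e$, and let $P=\mathbb E_eP^e$. For full transcripts with $P(y)>0$, put
$$X(e,y)=P^e(y)/P(y)-1.$$

Under (P1), joint convexity of the $\chi^2$-divergence gives $\mathbb E_PX^2\le\eta$. Set $\bar X=X$.

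Under (P2), averaging shows that $P^e$ and $P$ satisfy (2) in both directions. Let $\bar X$ be $X$ clipped to $[e^{-\epsilon}-1,\,e^\epsilon-1]$. Then
$$\mathbb E_P|X-\bar X|\le\sum_y\big(P^e(y)-e^\epsilon P(y)\big)_++\sum_y\big(e^{-\epsilon}P(y)-P^e(y)\big)_+\le2\delta.$$
In both cases, $\mathbb E_P\bar X^2\le\eta$ and $\mathbb E_P|X-\bar X|\le2\delta$ for every $e$.

By Bayes' rule and $\mathbb E\zeta=0$,
$$\mathbb E_z[\zeta(e^i_k)\mid Y=y]=\underbrace{\mathbb E_e[\zeta(e_k)\bar X(e,y)]}_{U^i_k}+\underbrace{\mathbb E_e[\zeta(e_k)(X-\bar X)(e,y)]}_{V^i_k}.$$
The $Jd$ score coordinates are orthogonal in $L^2$, each with squared norm $\pi^2d$. Bessel's inequality gives
$$\sum_k\|U^i_k\|^2\le\pi^2d\;\mathbb E_e\bar X(e,y)^2,$$
so $\sum_k\mathbb E_z\|U^i_k\|^2\le\pi^2d\eta$. Also,
$$\mathbb E_z|\langle v,V_k^i\rangle|\le2\delta\,\mathbb E_e|\langle v,\zeta(e_k)\rangle|\le2\pi\delta\sqrt d.$$
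Set $U_k=\sum_iU^i_k$ and $V_k=\sum_iV_k^i$, and use $\|U_k\|^2\le N\sum_i\|U^i_k\|^2$. $\square$

### A.4 Stopping near a Segment

Fix $a>0$ and $\gamma\in(0,1/2]$, and put $\Lambda=\max\{1,a\}$. Fix a scale $r=r_b$ with $r/\Lambda\ge r_J$. For a unit vector $v$, consider the segment
$$z_s=z+sv,\qquad0\le s\le\lambda:=2ar,$$
and write $z'=z_\lambda$. A point $q$ at distance $\beta$ from this segment receives the weight
$$W(q)=\min\{(r/\beta)^{1+\gamma},\Lambda\}\;1\{\beta\le r\}.$$
A word is *stopped* if its total weight is at least $\Lambda$ and no proper prefix has this property. A transcript has at most one stopped prefix.

**Lemma 4 (Comparing the Endpoints).** For every set $\mathcal A$ of stopped words,
$$P_z(\mathcal A)\le2P_{z'}(\mathcal A)+\frac{16a^2}{\theta^2}\cdot\frac1\lambda\int_0^\lambda\sum_{k<J}4^{-\gamma|k-b|}\,\mathbb E_{z_s}\langle v,U_k\rangle^2\,ds+\frac{34a\Lambda\delta N\sqrt d}\theta.$$

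*Proof.* Fix a stopped word $y$. Its points other than the last have total weight less than $\Lambda$. None of their weights is capped, so all are farther than $r/\Lambda$ from the segment. Along the segment, $j=\operatorname{lev}(z_s,y)$ therefore satisfies $j<J$ and $r_j\ge r/\Lambda$.

*Geometry.* Put $\omega(x)=\min\{1,x/r\}^{2+\gamma}$. Let $q$ be one of these earlier points, with $\beta\le r$, and let $z_{s_0}$ be its projection onto the segment. Then $\|z_s-q\|^2\ge\beta^2+(s-s_0)^2$, so
$$\int_0^\lambda\Big(\frac r{\|z_s-q\|}\Big)^{2+\gamma}ds\le\Big(\frac r\beta\Big)^\gamma\frac{\pi r^2}\beta=\pi rW(q).$$
If $a\le1$, there are no such points, because every positive weight equals $\Lambda=1$. If $a>1$, their total weight is less than $a=\lambda/(2r)$. In either case,
$$\int_0^\lambda\frac{ds}{\omega(\varrho(z_s,y))}\le\lambda+\frac{\pi\lambda}2\le3\lambda. \tag{5}$$

*The derivative.* Put $p(s)=P_{z_s}(y)$ and $A_k(s,y)=\mathbb E_{z_s}[\langle v,U_k\rangle^21_y]$. Lemmas 2 and 3 and Cauchy–Schwarz give $|p'|\le\sqrt p\,G+Z$, where
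$$G=\sum_{k\le j}\frac{\sqrt{A_k}}{\theta r_k},\qquad Z=\sum_{k\le j}\frac{\mathbb E_{z_s}[\,|\langle v,V_k\rangle|\,1_y]}{\theta r_k}.$$
With $p_*=\max_sp(s)$, integration gives $p_*\le p(\lambda)+\sqrt{p_*}\int G+\int Z$. The arithmetic-geometric mean inequality then yields
$$p(0)\le p_*\le2p(\lambda)+\Big(\int G\Big)^2+2\int Z. \tag{6}$$

*The main term.* Since $\sum_{k\le j}1/r_k\le4/(3r_j)$, Cauchy–Schwarz gives
$$G^2\le\frac4{3\theta^2}\sum_{k\le j}\frac{A_k}{r_jr_k}.$$
The definition of the level gives $\omega(\varrho(z_s,y))\le\omega(r_j)$. For $k\le j$ we also have
$$\frac{\omega(r_j)}{r_jr_k}\le r^{-2}\,4^{-\gamma|k-b|}.$$
For $k\le b$, this follows from $\omega(r_j)/r_j\le1/r$. For $k>b$, it follows from $\omega(r_j)/r_j\le(r_k/r)^{1+\gamma}/r$. Combining these bounds with (5),
$$\Big(\int G\Big)^2\le3\lambda\int\omega(\varrho)\,G^2\le\frac{4\lambda}{\theta^2r^2}\int_0^\lambda\sum_{k<J}4^{-\gamma|k-b|}A_k(s,y)\,ds.$$

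*Summation.* Stopped words describe disjoint events, so $\sum_yA_k(s,y)\le\mathbb E_{z_s}\langle v,U_k\rangle^2$. Only scales with $r_k\ge r/\Lambda$ occur in $Z$. Hence Lemma 3 gives
$$\sum_y\int Z\le\lambda\cdot\frac{4\Lambda}{3\theta r}\cdot2\pi\delta N\sqrt d\le\frac{17a\Lambda\delta N\sqrt d}\theta.$$
Summing (6) over $y\in\mathcal A$ proves the lemma. $\square$

Call $q$ *far* if $\|q-z'\|\le\|q-z\|$, or equivalently if $\langle q-z,v\rangle\ge ar$.

**Lemma 5 (A Random Direction).** For every $M\ge100$ there are $a,\gamma$, depending only on $M$ and $d$, such that for every fixed $q$ and a uniform unit vector $v$,
$$\mathbb E_v\big[W(q)\,1\{q\text{ is far}\}\big]\le\Lambda/M.$$
For $d\ge3$, they satisfy $\gamma=1/2$ and $a^2\le18M^{2/d}\min\{1,(\log M)/d\}$. For $d=2$, they are $\gamma=1/\log M$ and $a^2=8M\log M$.

*Proof.* A spherical cap of angular radius $\varphi\le\pi/2$ has measure at most $\sin^{d-1}\varphi$. To check this, substitute $\sin t=u\sin\varphi$ in $\int_0^\varphi\sin^{d-2}t\,dt$.

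If $q$ is far and $\beta\le r/u$, the angle between $q-z$ and $v$ is acute, with tangent at most $1/(au)$. This event has probability at most $(1+a^2u^2)^{-(d-1)/2}$. Integrating the tail of $W$ bounds the expectation by
$$(1+a^2)^{-(d-1)/2}+a^{-(d-1)}\int_1^\Lambda w^{-(d-1)/(1+\gamma)}\,dw. \tag{7}$$

- If $d\ge3$ and $6\log M\le d$, take $a^2=6(\log M)/d\le1$. The integral vanishes, and (7) is at most $e^{-a^2d/6}=1/M$.
- If $d\ge3$ and $6\log M>d$, take $a=(4M)^{1/d}$. The integrand is at most $w^{-4/3}$, so (7) is at most $4a^{1-d}=\Lambda/M$. Also $a^2\le3M^{2/d}$, which gives the stated bound on $a$.
- If $d=2$, the stated parameters satisfy $a\le M$, so $a^\gamma\le e$. The integrand is at most $e/w$. Thus (7) is at most $(1+e\log a)/a\le4(\log M)/a\le\Lambda/M$. $\square$

### A.5 Proof of Theorem 1

In all cases of the theorem, $\eta N^2\le7dB$. Write $K=K_B(T)$, so that $B\le K\le T$ and $K=B(T/K)^{2/d}$.

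**Step 1: Parameters.** Let $m=\lceil C_1\ell K\rceil$, with $C_1\ge2$ chosen below. Put $M=100(1+T/m)$ and take $a,\gamma$ from Lemma 5. Since $M\le200T/K\le200T/B$,
$$\log M\le8\log(2T/B),\qquad\Lambda^2\le C(T/B)^{3/d}. \tag{8}$$
Set
$$b_0=\lceil\log_4(400d\Lambda)\rceil,\qquad J=b_0+m+\lceil\log_4\Lambda\rceil.$$
We use the $m$ scales $b=b_0+1,\dots,b_0+m$. Each has $r_b/\Lambda\ge r_J$ and segment length at most $R/(200d)$.

Because $K\ge(T/B)^{1/d}$, (8) gives $\log\Lambda\le CK$. Hence $r_J/2\ge(R/d)e^{-C\ell K}$.

Suppose, for contradiction, that on every hard dataset with $\|z\|\le R$, some iterate comes within $r_J/2$ of $z$ with probability at least $0.95$.

**Step 2: The stopped transcript identifies the endpoint.** Given $(b,z,v)$, let $\mathcal A$ be the set of stopped words whose far points have total weight less than $\Lambda/2$. Put $u_b(z,v)=1-P_z(\mathcal A)$.

The triple $(b,z',-v)$ defines the same segment and the same stopped words. Its set is disjoint from $\mathcal A$, since every stopped word has weight at least $\Lambda$. Therefore
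$$P_{z'}(\mathcal A)\le u_b(z',-v). \tag{9}$$

Fix $z$ with $\|z\|\le R$. With probability at least $0.95$, some rounded point lies within $r_J\le r_b/\Lambda$ of $z$. That point has weight $\Lambda$, so a stopped prefix exists.

Let $\mathcal C_b$ consist of the times $t$ with $\Lambda r_b\le\|Y_t-z\|\le3\Lambda r_b$, together with the first time at which $\|Y_t-z\|\le r_b$. Every far point of positive weight in the stopped prefix has its time in $\mathcal C_b$:

- If $a\ge1$, its distance from $z$ is between $ar_b$ and $(2a+1)r_b$.
- If $a<1$, it is the first point of positive weight, and its distance from $z$ is at most $3r_b$. No earlier point is within $r_b$ of $z$.

The annuli for different $b$ are disjoint, so $\sum_b|\mathcal C_b|\le T+m$. Neither $\mathcal C_b$ nor $P_z$ depends on $v$. Lemma 5 and Markov's inequality therefore give
$$\frac1m\sum_b\mathbb E_vu_b(z,v)\le0.05+\frac{2(T+m)}{mM}=0.07. \tag{10}$$

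**Step 3: Averaging.** Draw $b$ and $v$ uniformly, and independently draw $z$ uniformly from the ball of radius $R/2$ about $0$.

Given $b$, $v$ and $s\le\lambda$, the law of $z_s$ is at most $(1+\frac1{100d})^d\le1.02$ times the uniform law on the ball of radius $R/2+R/(200d)$. This dominating law does not depend on $b$ or $v$. By (9) and (10),
$$\mathbb E\big[P_z(\mathcal A)-2P_{z'}(\mathcal A)\big]\ge0.93-2(1.02)(0.07)>3/4.$$

Now average Lemma 4 using the same domination. We have $\mathbb E_v\langle v,U_k\rangle^2=\|U_k\|^2/d$ and $\sum_b4^{-\gamma|k-b|}\le2/\gamma$. Lemma 3 gives
$$\frac34\le\frac{16a^2}{\theta^2}\cdot1.02\cdot\frac{2\pi^2\eta N^2}{\gamma m}+\frac{34a\Lambda\delta N\sqrt d}\theta.$$
By (8) and the assumption on $\delta$, the last term is at most $1/4$. Consequently
$$m\le C\,B\,d\,a^2/\gamma, \tag{11}$$
where $C$ does not depend on $C_1$.

**Step 4: Contradiction.** For $d\ge3$, Lemma 5 and (8) turn (11) into
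$$m\le C\ell B(T/K)^{2/d}=C\ell K.$$
For $d=2$, they give $m\le C\ell^2B(1+T/m)$. Here $BT=K^2$, $m\ge\ell K$ and $\ell B\le2K$, so again $m\le C\ell K$.

Both inequalities fail when $C_1$ is large enough. Hence on some hard dataset, with probability at least $1/20$, all iterates stay at distance at least $r_J/2$ from the minimizer. $\square$

## B Proof of Theorem 2

We use the following standard facts.

- Adding $\mathcal N(0,\sigma^2I)$ to a statistic that changes by at most $\Delta$ gives Rényi divergence at most $\alpha\Delta^2/(2\sigma^2)$. These bounds add under adaptive composition. A bound $\alpha\rho_1$ for all $\alpha>1$ implies $(\rho_1+2\sqrt{\rho_1\log(1/\delta')},\delta')$-DP (Bun & Steinke, 2016).
- For queries of sensitivity $\Delta$, reporting the first threshold crossing is $\epsilon'$-DP when the threshold has noise $\mathrm{Lap}(2\Delta/\epsilon')$ and each query has noise $\mathrm{Lap}(4\Delta/\epsilon')$ (Dwork & Roth, 2014, Theorem 3.23).

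Our choice of $m$ will satisfy $m+1\le T$. Let $\mathcal G$ be the event that all $m+1$ Laplace variables have absolute value less than $N/8$. The assumption on $N$ gives $N\ge10$ and
$$\Pr(\mathcal G^c)\le Te^{-\epsilon N/192}\le\delta/100.$$

**Sensitivity.** Fix $(w,r)$ and neighbors $D,D'$. Only one estimate changes. Every other weight changes by at most $2/N$, so $|\Omega-\Omega'|\le3$. The measures placing mass $\nu_i$ at $u_i$, and mass $\nu_i'$ at $u_i'$, differ by at most $4$ in $\ell_1$ norm.

Two estimates of positive weight in one dataset are both within $2hr$ of some common estimate. Each measure therefore has support of diameter at most $4hr$.

Suppose $\max\{\Omega,\Omega'\}\ge N/2$. Then the supports intersect, since $N/2>4$, and the normalized measures differ by at most $16/N$ in $\ell_1$ norm. Measuring from a common support point, the weighted means differ by at most $64hr/N$.

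**Privacy.** For this pair $D,D'$, consider an auxiliary procedure. It first runs all $m$ phases without testing. Whenever both $\Omega$ and $\Omega'$ are below $N/2$, it replaces the weighted mean by the current $w$.

The resulting centers have Rényi divergence at most $\alpha m(64h/N)^2/(2\sigma^2)$. Since $\sigma^2\ge c/(d+\log T)$, they are $(\epsilon/2,\delta/2)$-indistinguishable provided
$$mh^2\le c_1\tilde B \tag{12}$$
for a small constant $c_1$.

The auxiliary procedure then runs the threshold tests at these centers, at cost $\epsilon/2$, and discards everything after the first failure. In total, it is $(\epsilon,\delta/2)$-indistinguishable.

On $\mathcal G$, passing a test implies $\Omega>N/2$. So on $\mathcal G$ the auxiliary procedure and Algorithm 1 produce the same transcript. Hence Algorithm 1 satisfies (2) with additive term $\delta/2+(1+e)\delta/100\le\delta$.

**Accuracy.** Let $D$ be interpolating, and suppose $\|w-x^\star\|\le r$. Both rules give $\|u_i-x^\star\|\le hr$. For the gradient rule, this is the usual contraction of a gradient step. For the net rule,
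$$\frac\mu2\|u_i-x^\star\|^2\le f_i(u_i)-f_i(x^\star)\le\frac L2\cdot\frac{h^2r^2}\kappa.$$
Thus $\Omega=N$, and on $\mathcal G$ the test passes.

By Gaussian concentration and a union bound, with probability at least $0.995$ the noise has norm at most $(1-h)r/2$ in every phase. By induction, the final error is at most $R((1+h)/2)^m$ with probability at least $0.98$.

**Parameters.** Put $K=K_{\tilde B}(T)$ and $m=\lfloor c_2K\rfloor$, with $c_2\le1/2$ small.

- If $(T/K)^{1/d}\ge12\sqrt\kappa$, use the net rule with $h=3\sqrt\kappa(K/T)^{1/d}$. Each net has at most $T/K$ points, and $mh^2\le9c_2\kappa\tilde B$.
- Otherwise $K=\tilde B(T/K)^{2/d}\le144\kappa\tilde B$. Use the gradient rule, for which $mh^2\le144c_2\kappa\tilde B$.

In both cases (12) holds, and at most $T$ points are used. Since $(1+h)/2\le\max\{5/8,\,1-1/(2\kappa)\}$, the error bound follows. $\square$

## C Proof of Theorem 3

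### C.1 Accuracy of the Model

Fix a phase of Algorithm 2, and write $h=h_k$ and $t=hr/\sqrt\kappa$. Each $g_i$ is convex and $L$-smooth. Hence $0\le g_i-\hat g_i\le Lt^2/2$ on $\mathcal B$.

If the tangent plane at a net point $q$ is active at $x\in\mathcal B$, then
$$\frac1{2L}\|\nabla g_i(x)-\nabla g_i(q)\|^2\le g_i(x)-\hat g_i(x)\le\frac{Lt^2}2.$$
Every subgradient of $\hat g_i$ at $x$ is therefore within $Lt$ of $\nabla g_i(x)$.

Let $x_{\mathcal B}$ minimize $f$ over $\mathcal B$. Then $f(\hat x)\le f(x_{\mathcal B})+Lt^2/2$, so $\|\hat x-x_{\mathcal B}\|\le hr$. This has two consequences.

- If $\|u\|\le5$, then $x_{\mathcal B}$ is interior to $\mathcal B$. So $x_{\mathcal B}=x^\star$ and $\|\hat x-x^\star\|\le hr$.
- In every case, $\Delta:=\|w-x^\star\|/r\ge\|u\|-h$. Indeed, either $x^\star=x_{\mathcal B}$ or $\Delta>6\ge\|u\|$.

### C.2 Lyapunov Function

Define $\Phi=r+\|w-x^\star\|^2/r=r(1+\Delta^2)$. Put
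$$y=\|w+r\chi(\|u\|)u-x^\star\|/r,\qquad\lambda=e^{\psi(\|u\|)}.$$
Averaging over the noise gives
$$\mathbb E\Phi^+=e^{1/(200d)}\,r\Big(\lambda+\frac{y^2+0.01}\lambda\Big).$$
The bracket is at most $\frac34(1+\Delta^2)$ in each of three cases.

- If $\|u\|\le3$, then $\lambda=1/2$ and $y\le0.1$. The bracket is at most $0.54$.
- If $3<\|u\|\le4$, then $y\le0.1$ and $\Delta\ge2.9$. The bracket is at most $2.04$.
- If $\|u\|>4$, then $\lambda=2$ and $\Delta\ge3.9$. The noiseless update is either $w$ or a convex combination of $w$ and a point within $0.1r$ of $x^\star$. Hence $y\le\Delta$, and the bracket is at most $2.005+\Delta^2/2$.

Since $\Phi_0\le2R$, we obtain
$$\mathbb E\Phi_k\le2R\,(0.8)^k. \tag{13}$$
The center of phase $k$ is within $\Phi_k/2$ of $x^\star$. Every point queried in that phase is within $7\Phi_k$ of $x^\star$.

### C.3 Privacy

Let $D,D'$ have the same minimizer and differ on a set $I$ of $j$ records. Given $(w,r)$, the update is a function of $\Psi(u)+(\xi,\xi_0)$, where
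$$\Psi(u)=\big(\chi(\|u\|)u,\ \psi(\|u\|)\big).$$
The map $\Psi$ is $8$-Lipschitz and constant on $\{\|u\|\ge5\}$. If both $\|u\|$ and $\|u'\|$ are at least $5$, it does not change.

Otherwise, $x^\star$ is within $5.1r$ of $w$. Both $\hat x$ and $\hat x'$ are then within $hr$ of $x^\star$, so they are unconstrained minimizers of their models.

Choose $p_i\in\partial\hat g_i(\hat x)$ with $\mu\hat x+\frac1N\sum_ip_i=0$. For $i\in I$, choose any $p_i'\in\partial\hat g_i'(\hat x)$, where primes refer to $D'$. Then
$$\frac1N\sum_{i\in I}(p_i'-p_i)\in\partial\hat f'(\hat x).$$
By C.1, $p_i$ is within $2Lhr$ of $\nabla g_i(x^\star)$, and $p_i'$ is within $2Lhr$ of $\nabla g'_i(x^\star)$. Since the minimizers coincide,
$$\sum_{i\in I}\big(\nabla g_i'(x^\star)-\nabla g_i(x^\star)\big)=0.$$
The subgradient above therefore has norm at most $4jLhr/N$. Strong convexity gives $\|\hat x-\hat x'\|\le4j\kappa hr/N$, so $\Psi$ changes by at most $32j\kappa h/N$.

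By Gaussian composition, Algorithm 2 is $\rho$-private given the solution whenever
$$\sum_kh_k^2\le\frac B{51200\,\kappa^2}. \tag{14}$$
This includes infinite runs, because the Rényi divergence of two infinite transcripts is the supremum over their finite prefixes.

### C.4 The Short-Horizon Update

Take $D,D'$ as in C.3. At $x=x^\star$, update (4) stays put on both datasets. Elsewhere,
$$\|\nabla f(x)-\nabla f'(x)\|\le\frac{2jL}N\|x-x^\star\|\le\frac{2j\kappa}N\min\{\|\nabla f(x)\|,\|\nabla f'(x)\|\}.$$
Hence each of $\nabla f/\|\nabla f\|$ and $\log\|\nabla f\|$ changes by at most $2j\kappa/N$. Update (4) is a function of this pair plus $\mathcal N(0,I_{d+1}/d)$. So $m\le B/(4\kappa^2)$ steps are $\rho$-private given the solution.

For $d\ge2$, we have $\mathbb Ee^{\xi_0}\ge1$, $\mathbb Ee^{2\xi_0}\le3$ and $\mathbb E\|\xi\|^2=1$. Smoothness then gives
$$\mathbb Ef(x^+)\le f(x)-\frac{\|\nabla f(x)\|^2}{12L}.$$
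By strong convexity, $m$ steps from $0$ leave expected error at most $\sqrt\kappa\,R\,(1-\frac1{6\kappa})^{m/2}$.

### C.5 Choice of Parameters

For (a), put $K=K_B(T)$ and $m=\lfloor c_3K\rfloor$, with $c_3\le1/2$ small.

If $(T/K)^{1/d}\ge180\sqrt\kappa$, run $m$ phases of Algorithm 2 with $h_k=18\sqrt\kappa(K/T)^{1/d}$, and output the final center. Each phase uses at most $T/K$ points. Also $\sum_kh_k^2\le324c_3\kappa B$, so (14) holds. The error bound follows from (13).

Otherwise $K\le180^2\kappa B$, so $m\le B/(4\kappa^2)$ for small $c_3$. Run $m$ steps of (4) and apply C.4.

For (b), run Algorithm 2 forever with
$$h_k^2=\frac{c_4\min\{1,B\}}{(k+1)\log^2(k+2)}.$$
For small $c_4$, we have $h_k\le1/10$, and (14) holds. By (13), $\sum_k\Phi_k<\infty$ almost surely, so the queried points converge to $x^\star$.

The first $m$ phases use $O\big(m(m\log^2(m+1))^{d/2}\big)$ points, with a constant depending on $d,\kappa,B$. The phase $k$ containing $x^T$ therefore satisfies $k+1\ge c'T^{2/(d+2)}/\log^2T$. Since $\mathbb E\|x^T-x^\star\|\le14R(0.8)^k$, the claimed rate follows. $\square$
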